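\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{An elementary proof of the Gorin-Shkolnikov identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\eqd}{\stackrel{(d)}{=}}

\begin{document}
\maketitle

\begin{abstract}
Gorin and Shkolnikov showed that subtracting half the integrated squared
local time from the area of a normalized Brownian excursion leaves a
centered Gaussian variable of variance $1/12$. We derive this from the
central limit theorem: for the uniform empirical process of $n$ points,
measured from its infimum, the same functional has exactly the law of a
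normalized sum of $n-1$ independent uniform variables. The proof uses
neither stochastic calculus nor any description of the law of the
Brownian local time process.
\end{abstract}

\section{Introduction}

Consider a normalized Brownian excursion $r=\{r_t\}_{0\le t\le 1}$, and
write $l=\{l_x\}_{x\ge 0}$ for its total local time, that is, for the
density of its occupation measure:
\begin{align*}
 \int_0^1\ind_{\{r_t\le x\}}\,dt=\int_0^x l_y\,dy,\qquad x\ge 0.
\end{align*}
This note concerns the following result of Gorin and Shkolnikov.

\begin{thm}[\cite{gs}]\label{mt}
The law of
\begin{align*}
 X:=\int_0^1 r_t\,dt-\frac12\int_0^\infty (l_x)^2\,dx
\end{align*}
is Gaussian, with mean $0$ and variance $1/12$.
\end{thm}

The proof in \cite{gs} goes through random matrix theory. Hariya
\cite{har} deduced the theorem from the stochastic differential equation
for $r$ and from Jeulin's theorem \cite{jeu}, by which a time change of
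$l/2$ is again a normalized excursion; see \cite{gls,cla} for extensions
and for an interpretation by random forests. Tang \cite{tan} recently
deduced it by It\^o's formula from Pitman's stochastic differential
equation for $l$ \cite{pit}. Both deductions take only a few lines, but
each starts from a substantial theorem that determines the law of the
whole process $l$.

Our purpose is to dispense with such a theorem. The only information on
the law of $l$ that we need is the mean of $\int (l_x)^2dx$, which we
compute as a Gaussian integral. Let $b$ be a standard Brownian bridge,
let $U_1,U_2,\ldots$ be independent and uniform on $[0,1]$, and set
\begin{align*}
 \alpha_n(t):=\frac1{\sqrt n}\sum_{j=1}^n\bigl(\ind_{\{U_j\le t\}}-t\bigr),
 \qquad 0\le t\le 1.
\end{align*}
We quote two classical results, neither of which involves local times.
\begin{itemize}
\item \emph{Donsker's theorem} \cite[Theorem~14.3]{bil}: $\alpha_n$
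converges in law to $b$ in the Skorokhod space $D[0,1]$.
\item \emph{Vervaat's theorem} \cite{ver}: if $\tau$ is the a.s.\ unique
time at which $b$ is minimal, then
$\{b_{(\tau+t)\bmod 1}-b_\tau\}_{0\le t\le1}$ has the law of $r$.
\end{itemize}
For $f\in D[0,1]$, define
\begin{align}\label{phi}
 \Phi(f):=\int_0^1 f(t)\,dt-\inf f
 -\frac1{4\pi}\int_\R\left|\int_0^1e^{i\xi f(t)}\,dt\right|^2d\xi
 \ \in[-\infty,\infty).
\end{align}
If $f-\inf f$ has an occupation density $\ell$, then by Plancherel's
formula,
\begin{align}\label{phi2}
 \Phi(f)=\int_0^\infty x\,\ell(x)\,dx-\frac12\int_0^\infty\ell(x)^2\,dx.
\end{align}
A cyclic shift of time does not change the occupation measure, so
Vervaat's theorem gives $X\eqd\Phi(b)$. The Gaussian law comes from the
following exact identity, in which $1/12$ appears as the variance of
$U_1$.

\begin{prop}\label{pr}
For every $n\ge2$,
\begin{align*}
 \Phi(\alpha_n)\eqd\frac1{\sqrt n}\sum_{j=1}^{n-1}\left(U_j-\frac12\right).
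\end{align*}
\end{prop}

We prove this by sorting the heights of the jumps of $\alpha_n$ and
integrating them out one at a time. The sorting step appears in the work
of Cavey \cite{cav}, and the proposition is a continuous form of a known
formula for the higher $q,t$-Catalan numbers \cite{gh,loe}; see
Remark~\ref{credit}. No result of these papers is assumed.

\section{Proof of Theorem~\ref{mt}}

We first deduce the theorem from Proposition~\ref{pr}, and then prove the
proposition.

\begin{proof}[Proof of Theorem~\ref{mt}]
If $f_n\to f$ in $D[0,1]$, then $f_n\to f$ boundedly and almost
everywhere, and $\inf f_n\to\inf f$. Fatou's lemma, applied to the
integral over $\xi$ in \eqref{phi}, shows that $\Phi$ is upper
semicontinuous. Thus $\{\Phi\ge c\}$ is closed for each $c\in\R$. Let
$\gamma$ be centered Gaussian with variance $1/12$. Then
\begin{align}\label{dom}
 \pr(\gamma\ge c)=\lim_{n\to\infty}\pr\bigl(\Phi(\alpha_n)\ge c\bigr)
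 \le\pr\bigl(\Phi(b)\ge c\bigr)=\pr(X\ge c).
\end{align}
The first equality is Proposition~\ref{pr} with the central limit
theorem, and the inequality is Donsker's theorem with the portmanteau
theorem.

Next we take the means of the three terms of $\Phi(b)$. The first has
mean zero. By the reflection principle,
$\ex[-\inf b]=\int_0^\infty e^{-2x^2}dx=\sqrt{\pi/8}$. Since $b_t-b_s$ is
centered Gaussian with variance $u(1-u)$, where $u=|t-s|$,
\begin{align*}
 \frac1{4\pi}\int_\R\ex\left|\int_0^1e^{i\xi b_t}dt\right|^2d\xi
 =\frac1{4\pi}\int_0^1 2(1-u)\sqrt{\frac{2\pi}{u(1-u)}}\,du
 =\sqrt{\frac\pi8}.
\end{align*}
Hence $X$ is integrable with mean zero, and
\begin{align*}
 \int_\R\bigl\{\pr(X\ge c)-\pr(\gamma\ge c)\bigr\}\,dc=\ex[X]-\ex[\gamma]=0.
\end{align*}
The integrand is left-continuous, and it is nonnegative by \eqref{dom}.
It therefore vanishes identically, that is, $X\eqd\gamma$.
\end{proof}

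\begin{proof}[Proof of Proposition~\ref{pr}]
\emph{Step 1: the heights of the jumps.}
Regard $Z:=\sqrt n\,(\alpha_n-\inf\alpha_n)$ as a function on the circle
$\R/\mathbb{Z}$. It has $n$ upward jumps of size $1$, and slope $-n$
between them. Its left limits at the jumps are a.s.\ distinct, and the
lowest is $0$. List them in cyclic order as $a_1=0,a_2,\ldots,a_n$. Then
$a=(a_1,\ldots,a_n)$ is uniformly distributed on the polytope
\begin{align*}
 P_n:=\{a:\ a_1=0,\ \ 0\le a_{k+1}\le a_k+1\ \text{ for }1\le k<n\}.
\end{align*}
Indeed, $a$ is a symmetric function of $U_1,\ldots,U_n$, so its law is
unchanged if we condition on the lowest jump being at $U_1$. The spacings
$s_1,\ldots,s_n$ between the jumps, read from $U_1$, are uniform on the
simplex. The conditioning says that the sums $\sum_{j<k}(1-ns_j)$,
$1\le k\le n$, are nonnegative, and these sums are then the $a_k$.

Let $0=h_1<\cdots<h_n$ be the $a_j$ in increasing order, and put
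\begin{align*}
 N_k(x):=\sum_{j=1}^k\ind_{[h_j,h_j+1]}(x),\qquad
 H_k(x):=\int_0^xN_k(y)\,dy.
\end{align*}
In one turn of the circle, $Z$ descends through almost every level as
often as it jumps over it, so its occupation density is $N_n/n$. By
\eqref{phi2} and scaling,
\begin{align*}
 n^{3/2}\Phi(\alpha_n)
 &=\int_0^\infty xN_n(x)\,dx-\frac12\int_0^\infty N_n(x)^2\,dx\\
 &=\sum_{k}h_k-\sum_{j<k}\bigl(1-\min\{h_k-h_j,1\}\bigr)
 =Y-\binom n2,
\end{align*}
where
\begin{align*}
 Y:=\sum_{k=1}^{n-1}\bigl(h_{k+1}+H_k(h_{k+1})\bigr).
\end{align*}
It remains to show that $Y\eqd n(U_1+\cdots+U_{n-1})$.

\medskip
\emph{Step 2: sorting.}
Deleting $h_{k+1}$ from an arrangement of $h_1,\ldots,h_{k+1}$ that lies
in $P_{k+1}$ leaves one that lies in $P_k$. Conversely, inserting
$h_{k+1}$ into an arrangement in $P_k$ gives one in $P_{k+1}$ exactly
when it is placed immediately after an entry $h_j\ge h_{k+1}-1$. There
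are $N_k(h_{k+1})$ such entries. Hence $(h_2,\ldots,h_n)$ has a density
proportional to
\begin{align}\label{dens}
 \prod_{k=1}^{n-1}N_k(h_{k+1}),\qquad 0<h_2<\cdots<h_n.
\end{align}

\emph{Step 3: integration.}
Fix $\theta\in\mathbb{C}$. Set $I_n:=1$ and, for $1\le k<n$ and
$x\ge h_k$,
\begin{align}\label{rec}
 I_k(x):=\int_x^\infty e^{\theta(h_{k+1}+H_k(h_{k+1}))}
 N_k(h_{k+1})\,I_{k+1}(h_{k+1})\,dh_{k+1}.
\end{align}
Like $N_k$ and $H_k$, the function $I_k$ depends on the parameters
$h_1,\ldots,h_k$. By \eqref{dens}, $\ex[e^{\theta Y}]=C_nI_1(0)$ with
$C_n$ independent of $\theta$. Writing $m=n-k$, we claim that
\begin{align}\label{claim}
 m!\,I_k(x)=R_k(x)^{m-1}J_k(x),
\end{align}
where
\begin{align*}
 R_k(x):=\int_{H_k(x)}^ne^{\theta v}\,dv,\qquad
 J_k(x):=\int_x^\infty e^{\theta((n-k)y+H_k(y))}N_k(y)\,dy.
\end{align*}

For $m=1$ this is the definition \eqref{rec}. Let $m\ge2$, assume the
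claim for $k+1$, and write $z=h_{k+1}$. For $y\in[z,z+1]$ we have
\begin{align*}
 N_{k+1}(y)=N_k(y)+1,\qquad H_{k+1}(y)=H_k(y)+y-z,
\end{align*}
while $N_k$ and $N_{k+1}$ vanish beyond $z+1$. Therefore
$R_{k+1}(z)=R_k(z)$ and
\begin{align*}
 m\,e^{\theta z}J_{k+1}(z)
 &=\int_z^{z+1}e^{\theta(my+H_k(y))}
 \bigl\{(m-1)N_k(y)+\bigl(m+N_k(y)\bigr)\bigr\}\,dy\\
 &=(m-1)J_k(z)+e^{\theta mz}R_k(z).
\end{align*}
For the last term we substituted $v=m(y-z)+H_k(y)$, which runs from
$H_k(z)$ to $m+k=n$. By the induction hypothesis, $m!$ times the
integrand of \eqref{rec} thus equals, for almost every $z$,
\begin{align*}
 &e^{\theta H_k(z)}N_k(z)R_k(z)^{m-2}
 \bigl\{(m-1)J_k(z)+e^{\theta mz}R_k(z)\bigr\}\\
 &\qquad=-\frac{d}{dz}\bigl\{R_k(z)^{m-1}J_k(z)\bigr\}.
\end{align*}
The function $R_k^{m-1}J_k$ is absolutely continuous and vanishes beyond
$h_k+1$, so integrating over $z>x$ gives \eqref{claim}.

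Finally, $H_1(y)=y$ on $[0,1]$, so that
$J_1(0)=R_1(0)/n=\ex[e^{\theta nU_1}]$. By \eqref{claim},
$\ex[e^{\theta Y}]$ is a constant multiple of
$\ex[e^{\theta nU_1}]^{n-1}$, and taking $\theta=0$ shows that the
constant is $1$. Hence $Y\eqd n(U_1+\cdots+U_{n-1})$.
\end{proof}

We close by recording what the argument owes to combinatorics.

\begin{rem}\label{credit}
(1) The polytope $P_n$ is Cavey's space of continuous Dyck paths
\cite{cav}, and Step~1 identifies $n^{3/2}\Phi(\alpha_n)$ with the
difference of his statistics \emph{area} and \emph{dinv}. The count in
Step~2 is the one in the proof of \cite[Proposition~3.7]{cav}. That
proposition may be viewed as a finite counterpart of Jeulin's theorem.

(2) The higher $q,t$-Catalan numbers satisfy
\begin{align*}
 q^{p\binom n2}C_n^{(p)}(q,1/q)=\prod_{j=2}^n\frac{1-q^{pn+j}}{1-q^j}.
\end{align*}
This is due to Garsia and Haiman \cite{gh} for their algebraic
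definition, and to Loehr \cite{loe} for the definition by statistics on
lattice paths. Letting $p\to\infty$ by means of \cite[Theorem~1.1]{cav}
also yields the law of $Y$; Step~3 replaces that route by a direct
integration. We have not found this formula connected with
Theorem~\ref{mt} in the literature, although Clancy
\cite[Section~1.3]{cla} suggests the closely related parking functions as
a possible discrete model.
\end{rem}

\end{document}
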